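\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{^{\mathsf H}}
\newcommand{\SINR}{\mathsf{SINR}}
\newcommand{\Wt}{\widehat W^{(t)}}

\begin{document}

\title{Sketching Based Beamforming for Massive MIMO\\
with an SNR-Independent Sum-Rate Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized zero-forcing (RZF) beamformer for $K$ users and $M$ antennas can be approximated by an iteration preconditioned with a sketch of the channel. The known bound on the sum-rate error after $t$ iterations is $C_0\varepsilon^t$, where $\varepsilon$ is limited by the sketch size and $C_0$ grows without bound with the signal-to-noise ratio (SNR). We give an iteration that needs only a sketch of constant accuracy and antenna sampling probabilities built from ridge leverage scores. For the standard regularizer and $M>18K$, its expected sum-rate loss is at most $10K(18K/M)^t$, for every channel and every SNR. After setup with a sampling sketch, it precodes a symbol vector in $\mathcal O(tMK)$ operations when $M\ge K\log M$. The main device is a final sweep that cancels the remaining residual on smaller and smaller sets of antennas. We also prove two worst-case lower bounds at high SNR, for iterations built from products with channel columns and one given sketched preconditioner. If the output lies in the row space of the channel, no fixed number of rounds keeps the loss bounded. For fixed $t$, with at most $t+1/2$ passes over the antennas in $\mathcal O(\log(M/K))$ rounds, the order $K(K/M)^t$ is optimal up to a power of $\log(M/K)$.
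\end{abstract}

\begin{IEEEkeywords}
Massive MIMO, regularized zero-forcing, randomized sketching, sum-rate, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{base} station with a large antenna array can serve many users in the same band, provided that it suppresses the interference between them. Regularized zero-forcing (RZF) \cite{peel} is the usual linear way to do so. With $M$ antennas and $K$ users, it takes $\mathcal O(MK^2)$ operations before the first symbol can be sent. This cost has motivated approximations by matrix polynomials \cite{muller} and by Kaczmarz iterations \cite{boroujerdi}.

Choi, Jiang, Shi, Liu and Letaief \cite{choi} approximated RZF with the sketched ridge regression solver of Chowdhury, Yang and Drineas \cite{cyd}. They showed that a sketch with $L$ columns gives relative error $\varepsilon^t$ after $t$ iterations, where $\varepsilon^2$ is of order $K\log K/L$. They deduced that the sum-rate error is at most $C_0\varepsilon^t$. The constant $C_0$ depends on the channel and is unbounded in the signal-to-noise ratio (SNR).

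The underlying solver has since been improved. Lacotte and Pilanci \cite{lacotte} adapt the sketch size to the effective dimension $d_\lambda\le K$. Kacham and Woodruff \cite{kacham} draw a new sketch at every iteration. Ma, Li and Drineas \cite{ma} do so for column sampling, save logarithmic factors, and show that the bias can decay with twice the exponent of the error. In these methods the contraction factor is set by the size of the sketch that is inverted. For overdetermined least squares, Wang, Ouyang and Xu \cite{wang} sketch the gradient as well, and Derezi\'nski \cite{svrn} uses mini-batches to reach, in our notation, squared error $\widetilde{\mathcal O}(K/M)^t$ in $\mathcal O(t)$ passes. Applied to RZF, such results control the error at the antennas. The sum-rate also depends on the error at the users, and passing from the first to the second costs a factor that grows with the SNR; see \cite[Thm.~3.1]{kacham}.

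In this paper we remove that factor. We assume a sketch of constant accuracy and sampling probabilities built from ridge leverage scores. Let $d=2\max\{1,d_\lambda\}\le2K$ and $M>9d$. Our results are as follows.
\begin{itemize}
\item The relative mean-square error of our beamformer is at most $9(9d/M)^t$, in a norm that includes the error at the users (Theorem~\ref{thm:conv}). The contraction factor does not depend on $L$, and the additive term of \cite[Thm.~2]{choi} is absent.
\item With the standard regularizer, the expected sum-rate loss under the power constraint is at most $10K(9d/M)^t$, for every channel and every SNR (Theorem~\ref{thm:rate}). This bound is of the order of the \emph{squared} error, whereas the bound of \cite{choi} is of first order.
\item For the iterations of Definition~\ref{def:class}, which use one given sketch as their only preconditioner, we give a channel on which the exponent $t$ is optimal for $t+1/2$ passes in logarithmically many rounds. On the same channel, the method of \cite{choi} and its accelerated variants lose an unbounded amount of sum-rate as the SNR grows (Theorem~\ref{thm:lower}).
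\end{itemize}
Our upper bounds hold in expectation or with high probability over additional antenna samples. Those of \cite{choi} are deterministic once the sketch is fixed.

Several ingredients are borrowed. The inner iteration with growing batches follows the idea of \cite{wang}, and a contraction of order $K/M$ was obtained in \cite{svrn} up to logarithms. Fast decay of the bias under fresh sampling appears in \cite{ma}. Chowdhury, London, Avron and Drineas \cite{clad} used a sketch to cancel a residual exactly in interior point methods, and our last step is a regularized form of theirs. The relation between rate and mean-square error is standard \cite{wmmse}. The new elements are a sweep that cancels the residual with only constant amplification, the resulting SNR-independent guarantees, and the lower bounds.

\subsection{Outline}
Sec.~\ref{sec:model} sets up the problem. Sec.~\ref{sec:alg} gives the algorithm, its convergence and its cost. Sec.~\ref{sec:rate} treats the sum-rate, Sec.~\ref{sec:lower} states the lower bounds, and Sec.~\ref{sec:concl} concludes. The appendices contain two auxiliary lemmas and the proof of the lower bounds.

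\subsection{Notation}
We write $X\ct$ for the conjugate transpose and $X_{*i}$ for the $i$-th column of $X$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis vectors are $e_k$, and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{System Model}
We use the model of \cite{choi}. The channel $H=[h_1,\dots,h_K]\ct\in\C^{K\times M}$ is nonzero and known at the base station. For a symbol vector $s\in\C^K$ the base station sends $Ws$, where $W=[w_1,\dots,w_K]$ and $\|W\|_F^2\le P$. User $k$ receives $h_k\ct Ws$ plus Gaussian noise of variance $\sigma^2$. Thus
\[
\SINR_k(W)=\frac{|h_k\ct w_k|^2}{\sum_{j\ne k}|h_k\ct w_j|^2+\sigma^2},\qquad
R_k(W)=\log(1+\SINR_k(W)),\qquad R=\sum_{k=1}^KR_k .
\]
To compare beamformers at equal power, put $\bar R_k(W)=R_k(\sqrt P\,W/\|W\|_F)$, $\bar R_k(0)=0$, and $\bar R=\sum_k\bar R_k$.

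\subsection{Regularized Zero-Forcing Beamforming}
For $\lambda>0$ let
\[
A=HH\ct+\lambda I,\qquad W^*=H\ct A^{-1}.
\]
The RZF beamformer is $\beta W^*$ with $\beta=\sqrt P/\|W^*\|_F$, and its sum-rate is $\bar R(W^*)$. The \emph{standard regularizer} is $\lambda=K\sigma^2/P$. The ridge leverage scores and the effective dimension are
\[
\tau_i=H_{*i}\ct A^{-1}H_{*i},\qquad d_\lambda=\sum_{i=1}^M\tau_i\le K .
\]

\subsection{Accuracy Issues at High SNR}
An error $X$ in the beamformer reaches the users as $HX$, and there it competes with the noise. A bound on $\|X\|_F$ alone therefore loses its value as $\sigma\to0$. For a fixed full-rank channel, fixed $P$ and the standard regularizer, the constant in \cite[Cor.~8]{choi} grows like $\sigma^{-4}$. We measure vectors and matrices in the stronger norm
\begin{equation}\label{eq:norm}
\|X\|_\lambda^2=\|X\|_F^2+\lambda^{-1}\|HX\|_F^2 .
\end{equation}
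Our goal is to make $\|W-W^*\|_\lambda/\|W^*\|_F$ small with an amount of work that stays bounded as $\lambda\to0$.

\section{Randomized Sketching with Residual Cancellation}\label{sec:alg}

\subsection{Sketches and Batches}
A sketch $S\in\C^{M\times L}$ defines the preconditioner $\Theta=HSS\ct H\ct+\lambda I$. We require
\begin{equation}\label{eq:sketch}
\|A^{-1/2}(\Theta-A)A^{-1/2}\|\le\tfrac15 .
\end{equation}
Written in the singular vectors of the channel, the left side is the quantity that \cite[Thm.~2]{choi} assumes to be at most $\varepsilon/(4\sqrt2)$. That assumption implies \eqref{eq:sketch} for every $\varepsilon<1$. We work over $\C$, but this section applies unchanged to the real form of the channel used in \cite{choi}.

We also fix a number $d\ge1$ and a probability vector $p$ with
\begin{equation}\label{eq:prob}
p_i\ge\max\Big\{\frac{\tau_i}{d},\frac1{2M}\Big\},\qquad i=1,\dots,M .
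\end{equation}
The choice $p_i=\tau_i/(2d_\lambda)+1/(2M)$ allows $d=2\max\{1,d_\lambda\}$, and also $d=2K$. Uniform sampling allows $d=\max\{1,M\max_i\tau_i\}$.

A \emph{batch of size $q$} is the random diagonal matrix
\[
D=\sum_{l=1}^q\frac{e_{i_l}e_{i_l}\ct}{q\,p_{i_l}},
\]
where $i_1,\dots,i_q$ are drawn independently from $p$. It satisfies $\E D=I$, and computing $DH\ct z$ involves at most $q$ antennas.

\subsection{The Beamforming Algorithm}
Choose a budget $m$ with $9d\le m\le M$; the simplest choice is $m=M$. Put
\begin{equation}\label{eq:param}
\rho=\frac{9d}{m},\qquad \kappa=\frac54(1+\|S\|),\qquad
J=\Big\lceil\log_2\frac{45\kappa}{\rho}\Big\rceil,\qquad
q_j=\big\lceil\max\{2^{-j}m,50d\}\big\rceil .
\end{equation}
In particular,
\begin{equation}\label{eq:J}
2^{-J}\kappa\le\rho/45\le1/45 .
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$H$, $\lambda$, $S$, $p$, the parameters \eqref{eq:param}, an integer $t\ge1$, and $s\in\C^K$.}
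$w\leftarrow0$, \ $r\leftarrow s$\;
\For{$i=1,\dots,t$}{
(i) $z\leftarrow\Theta^{-1}r$\;
\For{$j=J,J-1,\dots,1$}{
(ii) take a new batch $D$ of size $q_j$; \ $z\leftarrow z+\Theta^{-1}(r-\lambda z-HDH\ct z)$\;}
(iii) $x\leftarrow H\ct z$; \ $w\leftarrow w+x$; \ $r\leftarrow r-Hx-\lambda z$\;}
\For{$j=1,\dots,J$}{
(iv) take a new batch $D$ of size $q_j$; \ $z\leftarrow\Theta^{-1}r$; \ $x\leftarrow DH\ct z$; \ $w\leftarrow w+x$; \ $r\leftarrow r-Hx-\lambda z$\;}
(v) $z\leftarrow\Theta^{-1}r$; \ $x\leftarrow SS\ct H\ct z$; \ $w\leftarrow w+x$\;
\KwOut{$w=\Wt s$.}
\caption{Sketching Based Beamformer with Residual Cancellation}\label{alg}
\end{algorithm}

The batches in Algorithm~\ref{alg} are independent, and the same batches serve every input $s$. The output is then linear in $s$ and defines a random matrix $\Wt$. Expectations are over the batches, with $H$ and $S$ fixed.

Steps (i) and (iii) alone form the iteration of \cite{choi}. The \emph{ascending sweep} (ii) refines $z$ on growing batches. The \emph{descending sweep} (iv)--(v) removes the residual that is left, and it does so exactly, because $Hx+\lambda z=\Theta z=r$ in step (v). Used alone, step (v) would put the whole correction on the few antennas of a sampling sketch, which takes much more power. Step (iv) prevents this. Halving the batch doubles the bound on the power needed per unit of residual energy, while that energy falls by a factor of more than ten at each step.

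\subsection{Convergence Analysis}

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:sketch}, \eqref{eq:prob} and $9d\le m\le M$. For every $t\ge1$ and every $s\in\C^K$,
\begin{align}
\E\|(\Wt-W^*)s\|_\lambda^2&\le\frac{9M}{m}\,\rho^t\,\|W^*s\|^2,\label{eq:mse}\\
\|(\E\Wt-W^*)s\|_\lambda&\le3\sqrt{\frac Mm}\,\Big(\frac{\rho}{45}\Big)^t\|W^*s\| .\label{eq:bias}
\end{align}
The same bounds hold for the matrices $\Wt-W^*$ and $\E\Wt-W^*$, with $\|W^*\|_F$ in place of $\|W^*s\|$.
\end{theorem}

The proof uses one lemma for each sweep. Let
\[
U=A^{-1/2}H,\qquad C=A^{1/2}\Theta^{-1}A^{1/2},\qquad F=A^{1/2}\Theta^{-1}H(I-SS\ct).
\]
Appendix~\ref{app:minor} shows that
\begin{equation}\label{eq:ops}
\|U\|\le1,\qquad \|C\|\le\tfrac54,\qquad \|I-C\|\le\tfrac14,\qquad \|F\|\le\kappa,
\end{equation}
and that a batch $D$ of size $q$ satisfies, for every fixed $v\in\C^M$,
\begin{equation}\label{eq:var}
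\E\|U(D-I)v\|^2\le\frac dq\|v\|^2,\qquad \E\|(D-I)v\|^2\le\frac{2M}q\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem:up}
Run steps (i)--(iii) once from a fixed residual $r$, and let $r^+$ be the new residual. Then
\[
\E\|A^{-1/2}r^+\|^2\le\rho\|W^*r\|^2,\qquad \|A^{-1/2}\E r^+\|\le\frac\rho{45}\|W^*r\| .
\]
\end{lemma}
\begin{proof}
Let $v=W^*r$ and follow the error $\Delta=A^{1/2}(z-A^{-1}r)$. Note that $H\ct z=v+U\ct\Delta$, and that at the end $A^{-1/2}r^+=-\Delta$. After step (i),
\[
\Delta=A^{1/2}\Theta^{-1}(A-\Theta)A^{-1}r=Fv .
\]
Step (ii) replaces $\Delta$ by
\begin{equation}\label{eq:uprec}
\Delta'=(I-C)\Delta-CU(D-I)(v+U\ct\Delta).
\end{equation}
Given $\Delta$, the second term has mean zero. By \eqref{eq:ops}, \eqref{eq:var} and the definition of $q_j$,
\[
\E\big[\|\Delta'\|^2\mid\Delta\big]
\le\frac1{16}\|\Delta\|^2+\frac{25d}{8q_j}\big(\|v\|^2+\|\Delta\|^2\big)
\le\frac18\|\Delta\|^2+\frac{25d}{8m}\,2^j\|v\|^2 .
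\]
The step with index $j$ is followed by $j-1$ further steps. Hence the final error satisfies
\[
\E\|\Delta\|^2\le\Big(8^{-J}\kappa^2+\frac{25d}{8m}\sum_{j\ge1}2^j8^{1-j}\Big)\|v\|^2
\le\Big(\frac\rho{45}+\frac{25\rho}{27}\Big)\|v\|^2\le\rho\|v\|^2,
\]
where we used \eqref{eq:J}. Taking means in \eqref{eq:uprec} gives $\E\Delta=(I-C)^JFv$ at the end. Its norm is at most $4^{-J}\kappa\|v\|\le\rho\|v\|/45$.
\end{proof}

\begin{lemma}\label{lem:down}
Run steps (iv)--(v) from a fixed residual $r$, and let $Gr$ be the total added to $w$. Then
\[
\E\|(G-W^*)r\|_\lambda^2\le\frac{9M}m\|A^{-1/2}r\|^2 .
\]
\end{lemma}
\begin{proof}
Let $x_j,z_j$ be the vectors of the $j$-th step (iv), and let $x_{J+1},z_{J+1}$ be those of step (v). Put $g_j=x_j-H\ct z_j$ and $g=\sum_{j=1}^{J+1}g_j$. Since step (v) leaves no residual,
\[
r=\sum_j(Hx_j+\lambda z_j)=A\sum_jz_j+Hg .
\]
Multiply by $W^*$ and subtract the result from $Gr=H\ct\sum_jz_j+g$. This gives
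\begin{equation}\label{eq:proj}
(G-W^*)r=\Pi g,\qquad \Pi=I-H\ct A^{-1}H=(I+\lambda^{-1}H\ct H)^{-1}.
\end{equation}
By \eqref{eq:norm}, $\|y\|_\lambda^2=y\ct\Pi^{-1}y$ for every $y$. Therefore
\begin{equation}\label{eq:gap}
\|(G-W^*)r\|_\lambda^2=g\ct\Pi g\le\|g\|^2 .
\end{equation}
This is where the dependence on $\lambda$ disappears.

It remains to bound $g$. Let $y_j$ be $A^{-1/2}$ times the residual after $j$ steps, let $a_j=\E\|y_j\|^2$, and let $D_j$ be the $j$-th batch. For $1\le j\le J$,
\[
g_j=(D_j-I)U\ct Cy_{j-1},\qquad y_j=(I-C)y_{j-1}-Ug_j .
\]
Each $g_j$ has mean zero given the earlier batches. So \eqref{eq:ops} and \eqref{eq:var} give
\[
a_j\le\Big(\frac1{16}+\frac{25}{16}\cdot\frac1{50}\Big)a_{j-1}=\frac3{32}a_{j-1},\qquad
\E\|g_j\|^2\le\frac{25M}{8m}\,2^ja_{j-1}.
\]
For the same reason $g_1,\dots,g_J$ are orthogonal in $L^2$, and
\[
\E\Big\|\sum_{j=1}^Jg_j\Big\|^2\le\frac{25M}{4m}\sum_{j\ge1}\Big(\frac3{16}\Big)^{j-1}a_0=\frac{100M}{13m}a_0 .
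\]
Finally $g_{J+1}=-F\ct y_J$, so $\E\|g_{J+1}\|^2\le\kappa^24^{-J}a_0\le a_0/45^2$. Since $m\le M$ and $\sqrt{100/13}+1/45<3$, the triangle inequality in $L^2$ yields $\E\|g\|^2\le9Ma_0/m$. Now apply \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $r_i$ be the residual after $i$ outer iterations, with $r_0=s$. Step (iii) preserves $w+W^*r$, because $W^*A=H\ct$. Hence
\[
(\Wt-W^*)s=(G-W^*)r_t,
\]
where $G$ is independent of $r_t$. For every $r$ we have $\|W^*r\|=\|U\ct A^{-1/2}r\|\le\|A^{-1/2}r\|$. Applying Lemma~\ref{lem:up} conditionally $t$ times gives $\E\|A^{-1/2}r_t\|^2\le\rho^t\|W^*s\|^2$. Lemma~\ref{lem:down} then gives \eqref{eq:mse}.

The vector $r_i$ is obtained from $r_{i-1}$ by an independent random linear map. So $\E r_i$ is the mean of $r^+$ for the input $r=\E r_{i-1}$, and Lemma~\ref{lem:up} gives $\|A^{-1/2}\E r_t\|\le(\rho/45)^t\|W^*s\|$. By independence, $(\E\Wt-W^*)s$ is the mean of $(G-W^*)\E r_t$. Jensen's inequality and Lemma~\ref{lem:down} give \eqref{eq:bias}. For the matrix bounds, sum the squared norms over $s=e_1,\dots,e_K$.
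\end{proof}

The ridge objective $f(w)=\|Hw-s\|^2+\lambda\|w\|^2$ satisfies $f(w)-\min f=\lambda\|w-W^*s\|_\lambda^2$ and $\min f\ge\lambda\|W^*s\|^2$. So Theorem~\ref{thm:conv} also gives
\[
\E f(\Wt s)\le\big(1+9M\rho^t/m\big)\min f .
\]
The corresponding bound in \cite[Thm.~3.1]{kacham} contains the factor $1+\|H\|^2/\lambda$. Lemma~\ref{lem:down} holds for any residual, so the descending sweep can also be appended to other solvers for $Az=s$.

\subsection{Sketching Matrices}
Any sketch that satisfies \eqref{eq:sketch} may be used, including the ridge leverage sketches of \cite[Thm.~4]{choi}. We call $S$ a \emph{sampling sketch} if each column has one nonzero entry. The following standard construction also controls $\|S\|$.

\begin{proposition}\label{prop:sketch}
Assume \eqref{eq:prob} and let $0<\delta<1$. Let $S$ have $L\ge54d\log(2K/\delta)$ independent columns $e_i/\sqrt{Lp_i}$, with $i$ drawn from $p$. Then $\|S\|^2\le2M$, and \eqref{eq:sketch} holds with probability at least $1-\delta$.
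\end{proposition}
\begin{proof}
The matrix $SS\ct$ is diagonal, with $i$-th entry at most $1/p_i\le2M$. We use the matrix Bernstein inequality \cite{tropp}: independent centered Hermitian $K\times K$ matrices with $\|X_l\|\le c$ and $\|\sum_l\E X_l^2\|\le v$ satisfy
\[
\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge x\Big)\le2K\exp\Big(-\frac{x^2/2}{v+cx/3}\Big).
\]
The matrix in \eqref{eq:sketch} is a sum of $L$ independent copies of $(U_{*i}U_{*i}\ct/p_i-UU\ct)/L$. Since $\|U_{*i}\|^2=\tau_i\le dp_i$ and $\|U\|\le1$, we may take $c=v=d/L$. For $x=1/5$ the bound is $2K\exp(-3L/(160d))\le\delta$.
\end{proof}

As in \cite{choi}, we treat the sampling probabilities as given. Constant-factor estimates of the $\tau_i$ suffice, at the price of a constant factor in $d$. By \eqref{eq:sketch}, the numbers $\|\Theta^{-1/2}H_{*i}\|^2$ are such estimates, and they can be approximated by random projection as in \cite{dmmw}.

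\subsection{Time Complexity}
Let $S$ be a sampling sketch. A singular value decomposition of $HS$ costs $\mathcal O(LK^2)$ and is computed once. Each product with $\Theta^{-1}$ then costs $\mathcal O(K\min\{K,L\})$. A sweep samples $\sum_jq_j\le m+J(50d+1)$ antennas. One symbol vector therefore costs
\[
\mathcal O\big(tK\,[\,M+J(d+\min\{K,L\})\,]\big).
\]
For the sketch of Proposition~\ref{prop:sketch} we have $J=\mathcal O(\log M)$. If $d\le2K$ and $M\ge K\log M$, the cost is $\mathcal O(tMK)$, the same order as $t$ iterations of \cite{choi} on a dense channel.

As in \cite{choi}, this count is for one right-hand side and excludes finding the scalar that normalizes the power. Writing out all $K$ columns costs $K$ times more, and for that task neither method improves on the direct cost $\mathcal O(MK^2)$.

\section{The System Sum-Rate Analysis}\label{sec:rate}

We first show that the norm \eqref{eq:norm} controls the sum-rate with absolute constants. For a random beamformer, only the bias enters at first order.

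\begin{lemma}\label{lem:rate}
Let $0<\lambda\le K\sigma^2/P$.
\begin{itemize}
\item[(i)] For a random matrix $W$ with finite second moment, put $b=\|\E W-W^*\|_\lambda/\|W^*\|_F$ and $\eta^2=\E\|W-W^*\|_\lambda^2/\|W^*\|_F^2$. Then
\[
\sum_{k=1}^K\big(\bar R_k(W^*)-\E\bar R_k(W)\big)_+\le K\log(1+2b+\eta^2).
\]
\item[(ii)] Every matrix $W$ satisfies $|R(\beta W)-R(\beta W^*)|\le2K\|W-W^*\|_\lambda/\|W^*\|_F$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\nu=\sigma^2/P$ and $\nu_*=\nu\|W^*\|_F^2$. Let $\Phi_k(W)\in\C^{K+MK}$ list the entries of $h_k\ct W$, followed by those of $\sqrt\nu\,W$. This map is linear. Since $\lambda\le K\nu$,
\begin{equation}\label{eq:sumphi}
\sum_k\|\Phi_k(X)\|^2=\|HX\|_F^2+K\nu\|X\|_F^2\le K\nu\|X\|_\lambda^2 .
\end{equation}
By the definition of $\bar R_k$, for $W\neq0$,
\begin{equation}\label{eq:mmse}
\exp(-\bar R_k(W))=1-\frac{|h_k\ct w_k|^2}{\|\Phi_k(W)\|^2}=\min_{\alpha\in\C}\|e_k-\alpha\Phi_k(W)\|^2 .
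\end{equation}
The two outer expressions also agree for $W=0$. Let $\alpha_k$ be the minimizer at $W^*$, and let $E_k$ be the minimum. Then $|\alpha_k|\le1/\|\Phi_k(W^*)\|$ and $E_k\ge\nu_*/\|\Phi_k(W^*)\|^2$, so
\begin{equation}\label{eq:alpha}
|\alpha_k|^2\le E_k/\nu_* .
\end{equation}

Put $X=W-W^*$, $b_k=\|\Phi_k(\E X)\|/\sqrt{\nu_*}$ and $\eta_k^2=\E\|\Phi_k(X)\|^2/\nu_*$. Use $\alpha=\alpha_k$ in \eqref{eq:mmse}, expand the square, and take expectations. The Cauchy--Schwarz inequality and \eqref{eq:alpha} give
\[
\E\exp(-\bar R_k(W))\le E_k+2\sqrt{E_k}\,|\alpha_k|\,\|\Phi_k(\E X)\|+|\alpha_k|^2\,\E\|\Phi_k(X)\|^2\le E_k(1+2b_k+\eta_k^2).
\]
By Jensen's inequality, $\bar R_k(W^*)-\E\bar R_k(W)\le\log(1+2b_k+\eta_k^2)$, and the right side is nonnegative. By \eqref{eq:sumphi}, the averages over $k$ of $b_k^2$ and $\eta_k^2$ are at most $b^2$ and $\eta^2$. In particular the average of $b_k$ is at most $b$. Concavity of the logarithm gives (i).

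For (ii), replace the block $\sqrt\nu\,W$ in $\Phi_k(W)$ by the constant entry $\sqrt{\nu_*}$. Then \eqref{eq:mmse} holds with $R_k(\beta W)$ in place of $\bar R_k(W)$, and \eqref{eq:alpha} holds at every base point. For any $W'$ and $W''$, use the minimizer at $W'$ and the triangle inequality to get
\[
R_k(\beta W')-R_k(\beta W'')\le2\log\Big(1+\frac{\|h_k\ct(W''-W')\|}{\sqrt{\nu_*}}\Big).
\]
The sum over $k$ is at most $2\sqrt{K/\nu_*}\,\|H(W''-W')\|_F\le2K\|W''-W'\|_\lambda/\|W^*\|_F$. This bound is symmetric in $W'$ and $W''$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:sketch}, \eqref{eq:prob}, $9d\le m\le M$ and $0<\lambda\le K\sigma^2/P$. For $t\ge1$ put
\[
\epsilon_t=\frac Mm\Big(\frac{9d}m\Big)^t .
\]
Then, with no further condition on $H$, $P$ or $\sigma$,
\begin{equation}\label{eq:main}
\bar R(W^*)-\E\bar R(\Wt)\le\sum_{k=1}^K\big(\bar R_k(W^*)-\E\bar R_k(\Wt)\big)_+\le K\log(1+10\epsilon_t).
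\end{equation}
Moreover, $\E|R(\beta\Wt)-R(\beta W^*)|\le6K\sqrt{\epsilon_t}$. For $0<\delta<1$, the loss $\bar R(W^*)-\bar R(\Wt)$ is at most $6K\sqrt{\epsilon_t/\delta}$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:conv} gives $\eta^2\le9\epsilon_t$ and $2b\le6\epsilon_t/45\le\epsilon_t$. So \eqref{eq:main} follows from Lemma~\ref{lem:rate}(i). The second claim follows from Lemma~\ref{lem:rate}(ii) and the Cauchy--Schwarz inequality. For the third, apply Lemma~\ref{lem:rate}(i) to each realization. There $b=\eta$, so the loss is at most $2K\|\Wt-W^*\|_\lambda/\|W^*\|_F$. Markov's inequality and Theorem~\ref{thm:conv} finish the proof.
\end{proof}

With $m=M>18K$ and $d=2K$, the expected loss is at most $10K(18K/M)^t$. For $0<\epsilon<1$, an expected loss of at most $K\epsilon$ is thus reached after
\[
t=\Big\lceil\frac{\log(10/\epsilon)}{\log(M/(18K))}\Big\rceil
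\]
iterations, whatever the SNR and the conditioning of the channel. The middle term of \eqref{eq:main} shows that the bound does not rely on gains of some users offsetting losses of others.

\section{Lower Bounds}\label{sec:lower}

We now ask whether the descending sweep is needed, and whether the exponent in \eqref{eq:main} can be raised. We answer both questions for the following class of methods.

\begin{definition}\label{def:class}
Fix $H$, $\lambda$ and a sampling sketch $S$. A \emph{schedule with $N$ rounds} is a sequence $\Omega_1,\dots,\Omega_N\subseteq\{1,\dots,M\}$. It makes $\sum_j|\Omega_j|/M$ \emph{passes}. For each user $k$, set $\mathcal X^k_0=\{0\}$ and define subspaces recursively:
\begin{itemize}
\item $\mathcal Z^k_j\subseteq\C^K$ is the smallest $\Theta$-invariant subspace containing $e_k$ and $H\mathcal X^k_j$;
\item $\mathcal X^k_j\subseteq\C^M$ is spanned by $\mathcal X^k_{j-1}$ and all vectors $DH\ct z$, where $z\in\mathcal Z^k_{j-1}$ and $D$ is diagonal and supported on $\Omega_j$.
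\end{itemize}
A beamformer $W$ is \emph{reachable} with the schedule if $w_k\in\mathcal X^k_N$ for all $k$. It is a \emph{row-space beamformer} of the schedule if $w_k\in H\ct\mathcal Z^k_N$ for all $k$.
\end{definition}

The schedule is common to all users but may depend on the channel. The coefficients are arbitrary, and products with $\Theta^{-1}$ are free. The output of Algorithm~\ref{alg} is reachable. The iteration of \cite{choi}, its momentum and conjugate gradient variants, the polynomial precoders of \cite{muller}, and Algorithm~\ref{alg} without steps (iv)--(v) all produce row-space beamformers. Methods that invert further sketches, such as those of \cite{kacham,ma}, are not covered.

\begin{theorem}\label{thm:lower}
Let $t,N\ge1$ be integers, let $0<T<t+1$, and put $\vartheta=1-T/(t+1)$. Let $n\ge8(N+1)^t/\vartheta$ be an integer, and put
\[
\zeta=10\Big(\frac{\vartheta}{1352(N+1)^t}\Big)^{t+1}n^{-t}.
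\]
There are a number of users $K$, a channel with $M=(n+1)K$, and a sampling sketch with $L=K$ and $\|S\|^2=6/5$ that satisfies \eqref{eq:sketch} for every $\lambda$, with the following properties. Fix $P$, let $\lambda=K\sigma^2/P$, and let $\sigma$ be sufficiently small.
\begin{itemize}
\item[(i)] Every $W$ that is reachable in $N$ rounds and at most $T$ passes satisfies
\[
\|W-W^*\|_F^2\ge\zeta\|W^*\|_F^2,\qquad \bar R(W^*)-\bar R(W)\ge K\zeta/2 .
\]
\item[(ii)] Every row-space beamformer $W$ of a schedule with $N$ rounds, and any number of passes, satisfies
\[
\bar R(W^*)-\bar R(W)\ge\log(1/\sigma^2)-c_0,
\]
where $c_0$ does not depend on $\sigma$, $W$ or the schedule.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

Part (ii) shows that no sharper analysis of the iteration of \cite{choi} can give a worst-case bound independent of the SNR.

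Part (i) matches Theorems~\ref{thm:conv} and~\ref{thm:rate}. Fix $t$, and run Algorithm~\ref{alg} with $d=2K$ and $m=M/(4t+4)$ for large $n$. Then $J=\mathcal O(\log n)$ does not depend on $K$, and there are $N=(t+1)(J+1)$ rounds. The number of passes is at most
\[
t+\frac14+\frac{101(t+1)J+1}{n+1}\le t+\frac12 .
\]
By \eqref{eq:main}, the expected loss is $\mathcal O_t(Kn^{-t})$ at every SNR. By part (i), every method in the class with as many rounds and at most $t+1/2$ passes loses at least $c_tKn^{-t}(\log n)^{-t(t+1)}$ at high SNR on the channel of Theorem~\ref{thm:lower}, where $c_t>0$ depends only on $t$.

The proof tracks the coordinates that an iteration can reach, as in Nesterov's lower bounds \cite{nesterov}. For general finite sums, Hannah, Liu, O'Connor and Yin \cite{hannah} determined up to a constant factor the number of passes needed by methods with oblivious schedules. Part (i) identifies the exponent for a given number of passes and applies to the sum-rate.

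\section{Conclusion}\label{sec:concl}
Given a sketch of constant accuracy and ridge leverage sampling, RZF with the standard regularizer and $M>18K$ can be approximated with an expected sum-rate loss of at most $10K(18K/M)^t$, uniformly in the channel and the SNR. The uniformity comes from cancelling the last residual on shrinking sets of antennas. Among the methods of Definition~\ref{def:class}, leaving the row space is necessary for such a bound, and the exponent is optimal when the number of rounds is logarithmic in $M/K$. Our analysis assumes perfect channel knowledge and exact arithmetic. We have not optimized the constants or tested the method numerically.

\appendices

\section{Auxiliary Results}\label{app:minor}

\begin{lemma}
Condition \eqref{eq:sketch} implies \eqref{eq:ops}.
\end{lemma}
\begin{proof}
We have $\|U\|\le1$ because $HH\ct\preceq A$. By \eqref{eq:sketch}, the eigenvalues of $C^{-1}$ lie in $[4/5,6/5]$. Those of $C$ therefore lie in $[5/6,5/4]$, which gives the bounds on $C$ and $I-C$. Finally,
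\[
F=CU-(A^{1/2}\Theta^{-1/2})(\Theta^{-1/2}HS)S\ct .
\]
Here $\|A^{1/2}\Theta^{-1/2}\|^2=\|C\|$, and $\|\Theta^{-1/2}HS\|\le1$ because $HSS\ct H\ct\preceq\Theta$. So $\|F\|\le5/4+\sqrt{5/4}\,\|S\|\le\kappa$.
\end{proof}

The next lemma is the usual variance bound for sampled products; see, for example, \cite{ma}.

\begin{lemma}
Condition \eqref{eq:prob} implies \eqref{eq:var}.
\end{lemma}
\begin{proof}
For any matrix $Y$ with $M$ columns, $YDv$ is the average of $q$ independent copies of $Y_{*i}v_i/p_i$, whose mean is $Yv$. Hence
\[
\E\|Y(D-I)v\|^2\le\frac1q\sum_i\frac{\|Y_{*i}\|^2|v_i|^2}{p_i}.
\]
Take $Y=U$, for which $\|Y_{*i}\|^2=\tau_i$, and then $Y=I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step 1: the channel.}
Choose an integer $\ell_0>\max\{N,t\}$ with $6^{-\ell_0}\le\frac25(13n)^{-t-1}$. The free group on $n$ generators is residually finite, so it has a finite quotient in which no nonempty reduced word of length at most $2\ell_0+1$ is trivial; see, for example, \cite{biggs}. The Cayley graph of this quotient is simple, connected, $2n$-regular and vertex-transitive. Every ball of radius $\ell_0$ in it induces a tree. Let $K$ be its number of vertices and $B$ its adjacency matrix. It has $nK$ edges.

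The users are the vertices. There is one antenna with column $\sqrt{10n}\,e_u$ for each vertex $u$, and one with column $e_u-e_v$ for each edge $\{u,v\}$, oriented arbitrarily. Then
\[
M=(n+1)K,\qquad HH\ct=12nI-B\succeq10nI .
\]
Let $S$ select the vertex antennas with weight $\sqrt{6/5}$. Then $\Theta=aI$ with $a=12n+\lambda$, and $\Theta-A=B$. Since $\|B\|\le2n$, condition \eqref{eq:sketch} holds. From now on $0\le\lambda\le n$, so $a\le13n$. We allow $\lambda=0$ because $HH\ct$ is invertible.

\emph{Step 2: supports.}
Fix a schedule. Call a walk \emph{timed} if its successive edges can be assigned rounds $j_1<j_2<\cdots$ in which their antennas are scheduled. We claim that, for every $j$:
\begin{itemize}
\item vectors in $\mathcal Z_j^k$ are supported on endpoints of timed walks from $k$ that finish by round $j$, including the empty walk;
\item an edge coordinate of a vector in $\mathcal X_j^k$ can be nonzero only if that edge is the last edge of such a walk.
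\end{itemize}
This follows by induction on $j$. Products with $\Theta=aI$ preserve supports. An edge coordinate of $DH\ct z$ is nonzero only if the edge lies in $\Omega_j$ and meets the support of $z$, in which case it extends a timed walk. Multiplication by $H$ reaches only the endpoints of such edges and vertices already reached. This proves the claim. Timed walks have at most $N$ edges.

\emph{Step 3: many entries are forced to vanish.}
Suppose that the schedule makes at most $T$ passes. At most $TM/(t+1)=(1-\vartheta)(n+1)K$ edges are scheduled in more than $t$ rounds. So at least $(\vartheta n-1)K\ge\vartheta nK/2$ edges are scheduled in at most $t$ rounds. There are at most $(N+1)^t$ sets of at most $t$ rounds. Hence for one such set $\mathcal T$, at least $2\xi K$ edges are scheduled exactly in the rounds of $\mathcal T$, where
\[
\xi=\frac{\vartheta n}{4(N+1)^t}\ge2 .
\]
In the subgraph formed by these edges, repeatedly delete a vertex of degree at most $\xi$. This removes at most $\xi K$ edges. What remains has at least $\xi K$ edges and minimum degree greater than $\xi$. It therefore contains at least
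\[
2\xi K(\xi-1)^t\ge4K(\xi/2)^{t+1}
\]
directed non-backtracking walks with $t+1$ edges. Since balls of radius $\ell_0$ are trees, these walks are paths, and each is determined by its first vertex and its last edge.

Consider one of these paths, from $k$, with last edge from $u$ to $v$. Any timed walk from $k$ stays in the tree around $k$. If it used the edge $\{u,v\}$, it would use all $t+1$ edges of the path, in distinct rounds belonging to $\mathcal T$. This is impossible because $|\mathcal T|\le t$. By Step 2, every reachable $W$ vanishes in row $\{u,v\}$ of column $k$.

\emph{Step 4: the corresponding entries of $W^*$.}
The entry of $W^*$ in that position has modulus $|(A^{-1})_{uk}-(A^{-1})_{vk}|$. We have
\begin{equation}\label{eq:walks}
A^{-1}=\sum_{\ell\ge0}a^{-\ell-1}B^\ell,
\end{equation}
and the entries of $B^\ell$ count walks of length $\ell$. Since $u$ is at distance $t$ from $k$, we get $(A^{-1})_{uk}\ge(13n)^{-t-1}$.

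A walk from $k$ to $v$ of length less than $\ell_0$ stays in the tree. It thus splits into a walk from $k$ to $u$, the step from $u$ to $v$, and a closed walk at $v$. The longer walks contribute at most $\sum_{\ell\ge\ell_0}a^{-\ell-1}(2n)^\ell\le6^{-\ell_0}$. Hence
\[
(A^{-1})_{vk}\le(A^{-1})_{uk}(A^{-1})_{vv}+6^{-\ell_0}\le\tfrac1{10}(A^{-1})_{uk}+\tfrac25(13n)^{-t-1}.
\]
So the entry has modulus at least $\frac12(13n)^{-t-1}$.

Let $\mu_k$ be the sum of the squared moduli of the entries in column $k$ of $W^*$, over the positions found in Step 3. These positions depend only on the schedule. Since $\|W^*\|_F^2\le\operatorname{tr}A^{-1}\le K/(10n)$,
\begin{equation}\label{eq:mass}
\sum_k\mu_k\ge K(\xi/2)^{t+1}(13n)^{-2t-2}=\frac{\zeta K}{10n}\ge\zeta\|W^*\|_F^2 .
\end{equation}
This proves the first inequality in (i).

\emph{Step 5: the sum-rate in (i).}
Let $W^0=H\ct(HH\ct)^{-1}$. By vertex-transitivity, its columns $w_k^0$ have a common squared norm $\omega$. As $\sigma\to0$ we have $W^*\to W^0$ and $HW^*=I-\lambda A^{-1}=I+\mathcal O(\sigma^2)$. Therefore
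\begin{equation}\label{eq:highsnr}
\bar R(W^*)=K\log\frac{P}{K\omega\sigma^2}+o(1).
\end{equation}

Suppose that along a sequence $\sigma\to0$ there are reachable matrices $W_\sigma$ with loss less than $K\zeta/2$. They are eventually nonzero, so we may scale them to power $P$. There are finitely many schedules. Passing to a subsequence, we may assume that the schedule is fixed and that $W_\sigma$ converges to some $W$. This limit vanishes at the positions of Step 3.

For each $k$, the limit superior of $\sigma^2(1+\SINR_k(W_\sigma))$ is at most $|h_k\ct w_k|^2$. It is zero if $h_k\ct w_j\ne0$ for some $j\ne k$. By \eqref{eq:highsnr}, the loss would tend to infinity unless $HW$ is diagonal with nonzero diagonal entries $\gamma_k$. So $w_k=\gamma_k(w_k^0+x_k)$ with $Hx_k=0$, and $x_k$ is orthogonal to $w_k^0$.

Take $\mu_k$ as in Step 4 with $\lambda=0$. At the forced zeros $x_k$ equals $-w_k^0$, so $\|x_k\|^2\ge\mu_k$. Thus $\sum_k|\gamma_k|^2(\omega+\mu_k)\le P$. The inequality of arithmetic and geometric means gives
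\[
\bar R(W_\sigma)\le\sum_k\log\frac{|\gamma_k|^2}{\sigma^2}+o(1)
\le K\log\frac{P}{K\omega\sigma^2}-\sum_k\log\Big(1+\frac{\mu_k}\omega\Big)+o(1).
\]
We have $\mu_k\le\omega$, and $\log(1+x)\ge x\log2$ on $[0,1]$. By \eqref{eq:mass} and \eqref{eq:highsnr}, the loss is at least $K\zeta\log2-o(1)$. Since $\log2>1/2$, this is a contradiction, and (i) follows.

\emph{Step 6: proof of (ii).}
Let $\mathcal F_k$ be the space of vectors $HH\ct y$ with $y$ supported within distance $N$ of $k$. By Step 2, every row-space beamformer has $Hw_k\in\mathcal F_k$.

The graph is connected, so by \eqref{eq:walks} all entries of $(HH\ct)^{-1}e_k$ are positive. Some vertex is at distance $N+1$ from $k$. Hence $e_k\notin\mathcal F_k$, and deleting the $k$-th coordinate is injective on $\mathcal F_k$. There is thus a constant $c$, depending only on the graph and $N$, such that
\[
|h_k\ct w_k|^2\le c\sum_{j\ne k}|h_j\ct w_k|^2\qquad\text{for all }k .
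\]
Summing over $k$, the total signal power is at most $c$ times the total interference power. So at least one user has SINR at most $c$. At power $P$, every other user has SINR at most $\|h_k\|^2P/\sigma^2=12nP/\sigma^2$. Therefore
\[
\bar R(W)\le\log(1+c)+(K-1)\log(1+12nP/\sigma^2).
\]
Comparison with \eqref{eq:highsnr} gives (ii). \hfill$\square$

\end{document}
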